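# CONVERGENCE RATES FOR RECURSIVE DENSITY ESTIMATORS THAT RARELY DEPEND ON THE ORDER OF THE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recursive density estimator may return a different answer when its sample is shuffled. We ask how small the probability of this event can be. The estimator may use a random seed, stores $O(n^\mu)$ bits on average after each number $n$ of observations, and has a prescribed rate of mean integrated squared error over a Hölder class of smoothness $s$ on $[0,1]^d$. For $s>d/2$ and $d/(2s+d)<\mu<1$, we determine the least probability, up to logarithmic factors, for every attainable polynomial rate except one boundary value. In particular, the minimax rate is compatible with a vanishing probability if $\mu>d/(2s)$, and incompatible if $\mu<d/(2s)$. For $s\le d/2$ the two are incompatible whenever the storage is $o(n)$. If only the distribution of the estimate must be free of the order, and the storage bound also covers all densities bounded by 2, the threshold is $d/(s+d)$.

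*Key phrases:* Recursive density estimation; order dependence; storage constraints; minimax rates; replicability.

## 1. Introduction and a lemma on linear forms

Cheng and Serfling (1979) compare the δ-function estimator $n^{-1}\sum_i\delta_n(x-X_i)$ with its recursive version $n^{-1}\sum_i\delta_i(x-X_i)$, which goes back to Wolverton and Wagner (1969). They bound the mean integrated squared error (MISE) of the second by the Cesàro mean of the MISE of the first. They also record an objection to recursion: early and late observations are treated differently. Two analysts who receive the same data in different orders report different curves.

We study how far any recursive procedure, linear or not, can meet this objection. For smooth densities, the two analysts can agree exactly with probability tending to one, while keeping the minimax rate and sublinear storage. This takes polynomially more storage than the minimax rate alone, and we find the exponents.

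Let $r$ be the largest integer less than $s>0$, and fix $B\ge2$. Let $\mathcal F$ consist of the densities on $[0,1]^d$ whose derivatives of orders $0,\dots,r$ are bounded by $B$, those of order $r$ being Hölder with exponent $s-r$ and constant $B$. A *recursive estimator* has the form

$$M_n=U_n(M_{n-1},X_n,\omega),\qquad f_n=V_n(M_n,\omega).\tag{1.1}$$

Here the $X_i$ are independent with density $f$, the state $M_n$ is a finite binary string, and $M_0$ is empty. The seed $\omega$ is independent of the data. The maps $U_n,V_n$ are measurable and otherwise arbitrary. Neither the seed nor computing time is charged.

Write $J(f,f_n)=E\int(f_n-f)^2$. The estimator has *rate* $n^{-\alpha}$ if $\sup_{\mathcal F}J(f,f_n)=O(n^{-\alpha})$. It has *storage* $O(n^\mu)$ if the length of the state satisfies $\sup_{\mathcal F}E|M_n|=O(n^\mu)$. This bound applies at all times, as is natural when sampling has no fixed end. If the final sample size were known and only peak storage mattered, a histogram would be both small and symmetric.

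Let $X^*$ be a uniformly random rearrangement of $X=(X_1,\dots,X_n)$. We measure dependence on the order by

$$p_n=\sup_{f\in\mathcal F}\Pr\{f_n(X;\omega)\ne f_n(X^*;\omega)\},\tag{1.2}$$

and call the estimator *asymptotically symmetric* if $p_n\to0$.

Below, $H$, $I$ and KL denote entropy, mutual information and Kullback–Leibler divergence. Positive constants $c,C$ may change from line to line.

Our main lower bound rests on the following lemma. It says that the linear forms which a short message determines, even only approximately and most of the time, lie near a subspace of small dimension.

**LEMMA.** *Let $\sigma$ be uniform on $\{-1,1\}^m$, let $M$ be a function of $\sigma$, and let $\sigma'$ be a conditionally independent copy of $\sigma$ given $M$. For $a\in\mathbb R^m$ put*

$$e(a)=E\min\{1,|\langle a,\sigma-\sigma'\rangle|\}.$$

*For every random vector $a$ and integer $l\ge1$ there is a subspace $\mathcal L$ such that*

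$$\dim\mathcal L\le Cl\,(H(M)+1),\qquad E\min\{1,\operatorname{dist}(a,\mathcal L)\}\le C\,(Ee(a)+2^{-l}),\tag{1.3}$$

*where $C$ is absolute.*

**PROOF.** Call a fixed vector $a$ *determined* if $\Pr\{|\langle a,\sigma-\sigma'\rangle|>1\}\le c_0$, where $c_0\le1/4$ is a small absolute constant. Put $R=\lceil C_0(H(M)+1)\rceil$ with $C_0$ large. We claim that a random vector with determined values is, with probability at least $1/2$, within distance 8 of some fixed subspace of dimension at most $R$.

Suppose not, and draw $R$ independent copies. Each is farther than 8 from the span of the others with probability exceeding $1/2$. Hence there are determined vectors $a_1,\dots,a_q$, with $q\ge R/2$, each farther than 8 from the span of the others.

Let $G$ be a matrix whose rows are $q'\ge q/2$ of these vectors. The diagonal entries of $(GG^{\top})^{-1}$ are the inverse squared distances from each row to the span of the remaining rows (see Tao and Vu (2010)). Thus $\operatorname{tr}(GG^\top)^{-1}\le q'/64$, and at least $3q'/4$ singular values of $G$ are at least 4. Let $\Pi_G$ project onto the corresponding right singular vectors.

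If every coordinate of $G(\sigma-\sigma')$ lies in $[-1,1]$, then

$$\|\Pi_G(\sigma-\sigma')\|^2\le q'/16\le\tfrac1{12}\operatorname{rank}\Pi_G.$$

For fixed $\sigma'$, the function $\sigma\mapsto\|\Pi_G(\sigma-\sigma')\|$ is convex and 1-Lipschitz, and its mean square under the uniform law is at least $\operatorname{rank}\Pi_G$. By Talagrand (1995), such a function deviates from its median by more than $u$ with probability at most $4e^{-u^2/16}$. So if $\sigma,\sigma'$ were independent, the last display would have probability at most $Ce^{-cq}$.

Let $\mathcal E$ be the event that $|\langle a_i,\sigma-\sigma'\rangle|>1$ for at most $2c_0q$ indices. For small $c_0$, a union bound over the exceptional indices gives $\mathcal E$ probability at most $Ce^{-cq}$ under independence. Under the actual law it has probability at least $1/2$, by Markov's inequality. Therefore

$$H(M)=I(\sigma;\sigma')\ge cq-C,$$

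which is impossible for large $C_0$. This proves the claim.

Now put $\eta=(e(a)+2^{-l})/c_0$. When $\eta\le1$, the vector $a/\eta$ is determined. Apply the claim to its conditional law given $\eta\le1$, then to its conditional law on the part not yet covered, and so on, $l$ times. Let $\mathcal L$ be the sum of the resulting subspaces. Outside an event of probability at most $2^{-l}$, either $\eta>1$ or $\operatorname{dist}(a,\mathcal L)\le8\eta$. This gives (1.3). □

After enlarging $C$, we may take $\mathcal L$ to be spanned by rational vectors. It can then be chosen measurably in any parameter.

## 2. On the rates attainable with little dependence on the order

Three lines of earlier work bear on our question.

The first concerns storage alone. The minimax rate over $\mathcal F$ is $n^{-2s/(2s+d)}$ (see Tsybakov (2009) for the classical theory). In univariate regression, Quan and Lin (2022) show that order $n^{1/(2s+1)}$ memory units are necessary and sufficient for one-pass estimation at this rate. They start each coefficient late, a device that we borrow and that makes the estimate depend on the order. Wu, Wang and Deng (2026) find the finite-memory minimax rate for a Gaussian mean. Neither paper imposes symmetry.

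The second concerns symmetric computation. Feldman et al. (2006) simulate streaming algorithms for symmetric functions by unordered computations. Li, Nguyen and Woodruff (2014) reduce algorithms for streams with deletions to linear sketches. The preprint [12] shows that exact order invariance of online gradient descent forces an exponential family. These results do not give bounds on (1.2).

The third is replicability (Impagliazzo et al. (2022), Bun et al. (2023), Hopkins et al. (2024)). There two runs with a common seed must agree on *independent* samples, which generally costs accuracy. We use the same rounding technique, but our two runs share their data, and the constraint is storage.

Put

$$\alpha_0=\frac{2s\mu}{2s\mu+d},\qquad \alpha_1=\frac{2s}{2s+d},\qquad \gamma=1-\frac\alpha2-\frac{\alpha d}{2s}\Big(1+\frac1{2\mu}\Big).$$

**THEOREM 1.** *Let $s>d/2$, $d/(2s+d)<\mu<1$ and $0<\alpha\le\alpha_1$. Consider recursive estimators with storage $O(n^\mu)$ and rate $n^{-\alpha}$.*

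*(i) There is such an estimator with*

$$p_n=O\big(n^{-\gamma}(\log n)^{1/(2\mu)}\big).\tag{A}$$

*If $\alpha<\alpha_0$, there is one with $p_n=0$.*

*(ii) If $\alpha>\alpha_0$, every such estimator satisfies, for some $c>0$ and all large $n$,*

$$p_n\ge c\min\{1,\;n^{-\gamma}(\log n)^{-1/\mu}\}.\tag{B}$$

**PROOF OF (i).** Divide the cube into $k=K^d$ equal cells, with $K$ a multiple of $r+1$. Group the cells into cubical blocks of $(r+1)^d$ cells. Given $y\in\mathbb R^k$, take on each block the unique polynomial of degree at most $r$ in each variable whose cell integrals are the entries of $y$. Call the resulting function $\mathcal Ry$.

Scaling gives $\int(\mathcal Ry)^2\le Ck\|y\|^2$. The construction reproduces polynomials of degree $r$. If $y_f$ is the vector of cell probabilities, Taylor's formula therefore gives

$$J(f,\mathcal RY)\le C\big(k\,E\|Y-y_f\|^2+k^{-2s/d}\big).\tag{2.1}$$

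For each large power of two $\nu$, we keep a bank of $k\asymp\nu^{\alpha d/(2s)}$ cell counters. It is used for $\nu\le n<2\nu$ and then erased. For the finitely many remaining $n$, take $f_n=1$.

For (A), open the bank after time $m=\lceil(k\log\nu)^{1/\mu}\rceil$. This is $o(\nu)$ because $\mu>d/(2s+d)$. The bank occupies $O(k\log\nu)=O(m^\mu)$ bits. These sizes grow geometrically along the powers of two, so the total storage is $O(n^\mu)$.

Let $\hat y$ be the cell frequencies of $X_{m+1},\dots,X_n$. Draw $Y$ from the normal density $\phi$ with mean $\hat y$ and covariance $k^{-2}\nu^{-\alpha}I$, and put $f_n=\mathcal RY$. By (2.1), the MISE is $O(k/n+n^{-\alpha})=O(n^{-\alpha})$.

The draw is made by correlated sampling (Kleinberg and Tardos (2002); Angel and Spinka (2019)). The seed contains a unit Poisson process of points $(y,u,t)\in\mathbb R^k\times(0,\infty)^2$. Among the points with $u<\phi(y)$, select the one with least $t$. Two densities at variation distance $\Delta$ select the same point with probability $(1-\Delta)/(1+\Delta)\ge1-2\Delta$.

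The runs on $X$ and $X^*$ differ only in the $m$ observations they omit, and each omitted set is a sample from $f$. Hence $E\|\hat y-\hat y^*\|^2\le4m/(n-m)^2$. The variation distance between the two normal laws is at most $k\nu^{\alpha/2}\|\hat y-\hat y^*\|$. Thus $p_n\le Ck\sqrt m\,n^{\alpha/2-1}$, which is (A).

If $\alpha<\alpha_0$, open every bank at time 1. Count only observations for which the fractional part of $2^\nu Kx_1$ is less than $\lambda=k\nu^{\alpha-1}$, where $x_1$ is the first coordinate. These $\lambda$ are summable, and we ignore the null set of points selected by infinitely many banks. Let $Y$ be the vector of counts divided by $n\lambda$. It is symmetric in the data, its bias is exponentially small in $\nu$, and its total variance is $O(1/(n\lambda))$. So (2.1) gives the rate $n^{-\alpha}$.

Store only the nonzero counters, at $O(\log\nu)$ bits each. Their expected number at time $n$ is at most

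$$C\min(k,n\lambda)\le Cn^\mu k\nu^{-(1-\alpha)\mu}.$$

Since $\alpha<\alpha_0$, the cost summed over the banks is $O(n^\mu)$. □

The proof of (ii) compares two facts. An accurate estimate computed from shuffled data is correlated with the first $m$ observations in most of $k$ directions. An estimate that sees those observations only through a short state, and usually equals the shuffled estimate, can be appreciably correlated with them in few directions.

Three known devices enter besides the lemma. Step 2 uses conditioning to reduce dependence (Raghavendra and Tan (2012)). Step 3 selects from paired samples (Steinke and Zakynthinou (2020)). Step 5 uses the integration by parts behind the van Trees inequality and tracing attacks (Gill and Levit (1995); Dwork et al. (2015)).

**PROOF OF (ii).**

*Step 1. A finite-dimensional problem.* Take a nonzero smooth $\psi_0$ supported inside the unit cube, with $|\psi_0|\le1$ and $\int\psi_0=0$. Rescale its argument to obtain functions $\psi_1,\dots,\psi_k$ supported in the $k=K^d$ cells. Put

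$$\psi=(\psi_1,\dots,\psi_k),\qquad v=\varepsilon\psi,\qquad f_\theta=1+\langle\theta,v\rangle,\qquad \theta\in[-1,1]^k,$$

where $\varepsilon=c_1K^{-s}$ and $K=\lfloor c_2n^{\alpha/(2s)}\rfloor$. For small $c_1$ we have $f_\theta\in\mathcal F$ and $1/2\le f_\theta\le3/2$. Also $\|v(x)\|\le\varepsilon$. Write $P_\theta$ for the law with density $f_\theta$, and $P_\theta v=\int v\,dP_\theta$.

Let $g_i$ be the multiple of $1/100$ in $[-1,1]$ nearest to $\int f_n\psi_i\big/(\varepsilon\int\psi_i^2)$. For small $c_2$, Bessel's inequality and the assumed rate give

$$E_\theta\|g-\theta\|^2\le k/400\quad\text{for all }\theta.\tag{2.2}$$

Set

$$m=\Big\lfloor\min\big\{(k/\log^2n)^{1/\mu},\,(n\varepsilon/k)^2\big\}\Big\rfloor,\qquad T=n\varepsilon/\sqrt m\ \ge k.$$

We have $k\asymp n^{\alpha d/(2s)}$ and $\varepsilon^2\asymp n^{-\alpha}$, so $k=O(n\varepsilon^2)$. Each of the ratios

$$k\varepsilon^2,\qquad n\varepsilon^2/m,\qquad m\varepsilon^2/k\tag{2.3}$$

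is bounded by a negative power of $n$. The first uses $s>d/2$. The second uses $\alpha>\alpha_0$ and the fact that $k^2/n$ is polynomially small. The third uses $\mu>d/(2s+d)$. Consequently $k/m$, $m/n$ and $n\varepsilon^4/k$ are polynomially small too.

Give the $\theta_i$ independent priors with density $w(u)=\cos^2(\pi u/2)$. Let $g^*$ be $g$ computed from $X^*$. By Markov's inequality, we can fix the seed so that

$$E\|g-\theta\|^2\le k/100,\qquad H(M_m)\le Cm^\mu,\qquad p:=\Pr(g\ne g^*)\le4p_n.\tag{2.4}$$

Here we used $H(M)\le2E|M|+1$ for a random string. It suffices to prove $p\ge ck/T$, since this is (B).

*Step 2. Approximate conditional independence.* Given $(\theta,g^*)$, the observations are exchangeable. Put

$$h_j=I(X_1;\,g^*,X_2,\dots,X_{j+1}\mid\theta).$$

This sequence is nondecreasing. Since the observations are independent given $\theta$, the chain rule gives

$$\sum_{j=0}^{n-1}h_j=I(X;g^*\mid\theta)\le k\log201.$$

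Thus $h_j\le Ck/n$ for $j\le3n/4$. Telescoping in steps of $2m$, we find $j\le n/2$ with

$$h_j\le Ck/n,\qquad h_{j+2m}-h_j\le Ckm/n^2.\tag{2.5}$$

Let $Z$ consist of $\theta$, $g^*$ and the last $j$ observations, and write $\mathbf X=(X_1,\dots,X_{2m})$. Let $\rho$ be the conditional law of $X_1$ given $Z$. Put

$$\ell=\log(d\rho/dP_\theta),\qquad \kappa=\mathrm{KL}(\rho\|P_\theta),\qquad b=n(\rho v-P_\theta v).$$

Then $E\kappa=h_j$.

Let $Q$ be the law under which $Z$ has its actual distribution and, given $Z$, the entries of $\mathbf X$ are independent with law $\rho$. The divergence of the actual law of $(Z,\mathbf X)$ from $Q$ is

$$\sum_{i=0}^{2m-1}(h_{j+i}-h_j)\le Ckm^2/n^2.$$

By Pinsker's inequality, their variation distance $\zeta$ satisfies

$$T\zeta\le C\varepsilon\sqrt{mk}=o(k).\tag{2.6}$$

*Step 3. The state nearly determines a linear form.* Let $\tilde Z$ be $Z$ with $g$ in place of $g^*$. As reference measure, use the actual law of $\theta$ and the observations, together with counting measure for the estimate.

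By (1.1), $(\tilde Z,X_1,\dots,X_m)$ has a density of the form $u(z,M_m)$. Under $Q$, $(Z,X_1,\dots,X_m)$ has a density of the form $u_0(z)\exp\sum_{i\le m}\ell(X_i)$. These two laws are within variation distance $p+\zeta$. Since $|1-e^{-x}|\ge\frac12\min(1,|x|)$,

$$E_Q\min\Big\{1,\Big|\sum_{i\le m}\ell(X_i)-\log\frac{u(Z,M_m)}{u_0(Z)}\Big|\Big\}\le4(p+\zeta).\tag{2.7}$$

Take uniform signs $\sigma$, independent of everything else. Form a sequence of length $m$ whose $i$th entry is $X_i$ if $\sigma_i=1$ and $X_{m+i}$ otherwise. Let $M(\sigma)$ be the state it produces. For fixed $\mathbf X$, define $\sigma'$ and $e$ as in the lemma.

Each of $\sigma,\sigma'$ is uniform and independent of $(Z,\mathbf X)$, so (2.7) holds for both selected sequences. They produce the same state. Subtracting, we obtain

$$E_Q\,e(a)\le16(p+\zeta),\qquad a_i=\ell(X_i)-\ell(X_{m+i}).$$

Apply the lemma to the conditional $Q$-law of $a$ given $\mathbf X$, with $l=\lceil2\log_2n\rceil$. It gives a subspace $\mathcal L$, *depending on $\mathbf X$ alone*, such that

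$$E_Q\min\{1,\operatorname{dist}(a,\mathcal L)\}\le C(p+\zeta+n^{-2}).\tag{2.8}$$

Under the actual law, $M(\sigma)$ is distributed as $M_m$. Hence

$$E\dim\mathcal L\le Cl\,(H(M_m)+1)=o(k).\tag{2.9}$$

Let $D$ be the $k\times m$ matrix with columns $v(X_i)-v(X_{m+i})$. Let $\Pi$ project $\mathbb R^k$ onto $(D\mathcal L)^\perp$. Define

$$t=\Pi(g^*-\theta),\qquad\tau=\langle t,b\rangle.$$

Both are functions of $(Z,\mathbf X)$, and $\|t\|\le2\sqrt k$. We bound $E\min(|\tau|,T)$ from both sides.

*Step 4. The upper bound.* Let $\ell_1$ be $\ell$ truncated to $[-1,1]$, and put $\ell_2=\ell-\ell_1$. With $x=d\rho/dP_\theta$ we have

$$x\ell_1^2+x|\ell_2|+|x\ell_1-(x-1)|\le C(x\log x-x+1),$$

as is seen by examining $x$ near $0$, $1$ and $\infty$. Integration gives

$$\rho\ell_1^2+\rho|\ell_2|+|\rho\ell_1|\le C\kappa,\qquad \|\operatorname{Cov}_\rho(v,\ell_1)-b/n\|\le C\varepsilon\kappa.$$

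Under $Q$, given $Z$, the vector $Da$ is a sum of $m$ independent terms. The part due to $\ell_1$ has mean $2m\operatorname{Cov}_\rho(v,\ell_1)$ and total variance at most $Cm\varepsilon^2\kappa$. The part due to $\ell_2$ has expected norm at most $Cm\varepsilon\kappa$. By (2.5) and (2.3),

$$E_Q\Big|\tau-\frac n{2m}\langle t,Da\rangle\Big|\le Ck\Big(\sqrt{n\varepsilon^2/m}+\sqr{k\varepsilon^2}\Big)=o(k).\tag{2.10}$$

Suppose no cell contains more than $8m/k$ entries of $\mathbf X$. The $\psi_i$ have disjoint supports, so $\|D\|_{\rm op}^2\le16\varepsilon^2m/k$. Since $t\perp D\mathcal L$,

$$\frac n{2m}|\langle t,Da\rangle|\le\frac n{2m}\|t\|\,\|D\|_{\rm op}\operatorname{dist}(a,\mathcal L)\le4T\operatorname{dist}(a,\mathcal L).$$

By Chernoff's inequality, the supposition fails with $Q$-probability at most $ke^{-cm/k}+\zeta$. Combine this with (2.8) and (2.10), and return to the actual law by (2.6). We obtain

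$$E\min(|\tau|,T)\le CTp+o(k).\tag{2.11}$$

*Step 5. The lower bound.* We now work under the actual law. Let $N$ be the largest cell count in the whole sample, so that $EN\le Cn/k$. Write

$$S=\sum_{i\le n}v(X_i)/f_\theta(X_i),\qquad \xi=\nabla\log\prod_iw(\theta_i).$$

Condition on $X$ and on the rearrangement. This fixes $g^*$ and $\Pi$. The posterior density $q(\theta)$ and its gradient vanish on the boundary of the cube, and $\nabla\log q=S+\xi$. Integrating by parts once and twice gives

$$E\langle t,S+\xi\rangle=E\operatorname{tr}\Pi,$$

$$E\langle t,S+\xi\rangle^2=E\big[(\operatorname{tr}\Pi)^2+\operatorname{tr}\Pi-t^\top(\nabla^2\log q)t\big].$$

The matrix $-\nabla^2\log q$ is diagonal, with entries between 0 and $-(\log w)''(\theta_i)+4\varepsilon^2N$. Also $E\xi_i^2=-E(\log w)''(\theta_i)=\pi^2$. By (2.4), $E|\langle t,\xi\rangle|\le\pi k/10$. With (2.9) we conclude that, for large $n$,

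$$E\langle t,S\rangle\ge0.6k,\qquad E\langle t,S\rangle^2\le C(k^2+n\varepsilon^2).\tag{2.12}$$

Let $\bar v_1$ be the average of $v(X_i)-P_\theta v$ over $2m<i\le n$. Let $\bar v_2$ be the average over $2m<i\le n-j$. Given $\theta$, these averages and $S$ are centered sums of independent terms, and $\|v/f_\theta-v\|\le2\varepsilon^2$. Hence

$$E\|n\bar v_1-S\|^2\le C(m\varepsilon^2+n\varepsilon^4)=o(k).\tag{2.13}$$

Condition next on $\theta$, $g^*$, $\mathbf X$ and the unordered remaining observations. Then $t$ is fixed, and $\bar v_2$ is an average over a uniformly chosen subset of size at least $n/4$. So $n\langle t,\bar v_2-\bar v_1\rangle$ has mean zero and second moment at most

$$C\,E\sum_{i\le n}\langle t,v(X_i)\rangle^2\le Ck\varepsilon^2EN\le Cn\varepsilon^2.$$

Put $\tau'=E[\,n\langle t,\bar v_2\rangle\mid Z,\mathbf X]$. The last bound, (2.12), (2.13) and Jensen's inequality give

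$$E\tau'\ge k/2,\qquad E\tau'^2\le C(k^2+n\varepsilon^2)\le C'kT.$$

For the final inequality we used $T\ge k$ and $n\varepsilon^2=T\varepsilon\sqrt m$. Take $A=\max(1,4C')$. Then

$$A\,E\min(|\tau'|,T)\ge E\min(|\tau'|,AT)\ge E|\tau'|-\frac{E\tau'^2}{AT}\ge\frac k4.\tag{2.14}$$

It remains to replace $\tau'$ by $\tau$. Let $\rho'$ be the law of $X_{2m+1}$ given $(Z,\mathbf X)$, so that $\tau'-\tau=n\langle t,\rho'v-\rho v\rangle$. Apply the Cauchy–Schwarz inequality in each cell, and bound the squared Hellinger distance by KL. This gives

$$\|\rho'v-\rho v\|^2\le2\varepsilon^2\max_{\text{cells }\Gamma}\{\rho(\Gamma)+\rho'(\Gamma)\}\;\mathrm{KL}(\rho'\|\rho).$$

By exchangeability and Jensen's inequality, the maximum has expectation at most $C\,EN/n\le C/k$. The divergence has expectation $h_{j+2m}-h_j$. Thus (2.5) yields

$$E|\tau'-\tau|\le C\varepsilon\sqrt{mk}=o(k).$$

Together with (2.11) and (2.14), this proves $p\ge ck/T$. □

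Thus, under the hypotheses of Theorem 1, the supremum of the rate exponents of asymptotically symmetric estimators with storage $O(n^\mu)$ is

$$\min\Big\{\frac{2s}{2s+d},\ \frac{4s\mu}{2\mu(s+d)+d}\Big\}.\tag{C}$$

Indeed, the second entry is the zero of $\gamma$, and it exceeds $\alpha_0$. At the minimax rate, $\gamma=(2s\mu-d)/\{2\mu(2s+d)\}$, which is positive exactly when $\mu>d/(2s)$. This threshold reaches 1 at $s=d/2$. The next result treats the remaining values of $s$.

**THEOREM 2.** *Let $s\le d/2$. Every recursive estimator with storage $o(n)$ and rate $n^{-2s/(2s+d)}$ has $\liminf p_n>0$.*

**PROOF.** Use Step 1 with $\alpha=\alpha_1$, but take $m=\lfloor n/k\rfloor$. Now $n\varepsilon^2\asymp k$, $m\to\infty$ and $m=O(k)$. The seed can be fixed as in (2.4), with $H(M_m)=o(m)$. Put

$$\mathbf Y=(X_1,\dots,X_m),\qquad W=m^{-1/2}\sum_{i\le m}(\psi(X_i)-P_\theta\psi).$$

The first bound in (2.12) holds with $\Pi$ the identity. Since $n\varepsilon^4=o(k)$, we may replace $S$ in it by $\sum_{i\le n}(v(X_i)-P_\theta v)$ at a cost $o(k)$. Exchangeability then gives

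$$E\langle g^*-\theta,W\rangle\ge k\sqrt m/(2n\varepsilon)\ge c.\tag{2.15}$$

Resample $\mathbf Y$ from its law given $(\theta,M_m)$, conditionally independently of all else. Let $W'$ be the resulting copy of $W$, and put $z=E[W\mid\theta,M_m]$.

Given $\theta$, Hoeffding's lemma shows that $\langle u,W\rangle$ is sub-Gaussian with parameter 1 for each $u\in[-1,1]^k$. The variational formula for KL therefore gives

$$E\|z\|_1=E\langle\operatorname{sign}z,W\rangle\le\sqrt{2H(M_m)}.$$

Also $E\|z\|_4^4\le E\|W\|_4^4\le C(1/m+1/k)\le C/m$. By Hölder's inequality, $E\|z\|^2\le C(H(M_m)/m)^{1/3}\to0$.

The sample contains $k$ disjoint blocks of length $m$. They are independent given $\theta$, and $g^*$ is symmetric in them. Bessel's inequality and the chain rule give

$$E\|E[g^*\mid\theta,\mathbf Y]-E[g^*\mid\theta]\|^2\le1,\qquad I(g^*;\mathbf Y\mid\theta)\le\log201.$$

The first bound implies $E\langle g^*-\theta,W'\rangle=E\langle g^*-\theta,z\rangle\to0$. By (2.15), the variable $\Lambda^*=\langle g^*-\theta,W-W'\rangle$ thus has mean at least $c$. The second bound and the variational formula give $E\Lambda^{*2}\le C$.

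Hence, for a sufficiently large constant $A$, the truncation of $\Lambda^*$ to $[-A,A]$ has mean at least $c/2$. On the other hand, $\Lambda=\langle g-\theta,W-W'\rangle$ is symmetric about zero, because $g$ depends on $\mathbf Y$ only through $M_m$. Since $\Lambda=\Lambda^*$ outside an event of probability $p$, we obtain $2Ap\ge c/2$. □

A different answer to the objection is to let the two analysts randomize independently, and to require that their estimates have the same distribution. Call an estimator *symmetric in distribution* if, for every $n$ and every data sequence, the law of $f_n$ over the seed is unchanged by permuting the data.

**THEOREM 3.** *Let $s>0$, $0<\mu<1$ and $0<\alpha\le\alpha_1$. Require $E|M_n|=O(n^\mu)$ uniformly over $\mathcal F$ and over all densities on the cube bounded by 2. A recursive estimator that is symmetric in distribution and has rate $n^{-\alpha}$ exists if*

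$$\alpha<\frac{2s\mu}{s\mu+d},\tag{D}$$

*and does not exist if the reverse strict inequality holds.*

**PROOF.** Open the banks of Theorem 1(i) at time 1, and use the sample-and-hold counters of Estan and Varghese (2002). Each counter is initially asleep. An observation in its cell wakes it with probability $\lambda=k\nu^{\alpha/2-1}$. It counts that observation and all later ones in the cell.

Given the cell counts $N_i$, the counters are independent and distributed as $(N_i-G_i)_+$, where $G_i$ is geometric with $EG_i^2\le2/\lambda^2$. Their joint law does not depend on the order. Taking $Y$ to be the counters divided by $n$, (2.1) bounds the MISE by

$$C\{k/n+k^2/(n\lambda)^2+n^{-\alpha}\}=O(n^{-\alpha}).$$

For any input, the expected number of counters awake in the bank is at most $\min(k,n\lambda)\le n^\mu k\nu^{-(1-\alpha/2)\mu}$. Under (D), their cost at $O(\log\nu)$ bits each sums to $O(n^\mu)$.

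Conversely, use the family and the estimator $g$ of Step 1, with $\theta$ uniform on $\{-1,1\}^k$. Write

$$f_\theta=(1-\varepsilon)\cdot1+\varepsilon(1+\langle\theta,\psi\rangle).$$

A binomial$(n,\varepsilon)$ number $n'$ of observations come from the second component, whose density is at most 2. Move them to the front. By symmetry in distribution, this leaves the law of $(\theta,g)$ unchanged. The later observations are uniform, so

$$I(\theta;g)\le H(M_{n'}\mid n')\le C(1+(n\varepsilon)^\mu).$$

This is $o(k)$ when (D) is strictly reversed. But Pinsker's inequality, applied to each coordinate, gives $E\|g-\theta\|^2\ge k-2I(\theta;g)$. This contradicts (2.2). □

These results order the storage needed for the minimax rate. Any exponent above $d/(2s+d)$ suffices when dependence on the order is ignored. Asymptotic symmetry has threshold $d/(2s)$ for $s>d/2$, and is impossible with sublinear storage otherwise. Symmetry in distribution, under the storage requirement of Theorem 3, has threshold $d/(s+d)$. For twice differentiable densities on an interval, with their rate $n^{-4/5}$, the three exponents are $1/5$, $1/4$ and $1/3$.

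We have not settled the boundary cases or the power of the logarithm in (A) and (B). For $s\le d/2$, Theorem 2 concerns only the minimax rate. The estimator in (A) relies on its seed, and we make no claim about its running time.
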